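# On minimal algorithms for the Multiple-Choice Knapsack Problem: the best enumeration order is NP-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Core algorithms for knapsack problems enumerate the classes one at a time and discard states by dominance and by upper bounds. The known algorithms are minimal only with respect to a prescribed greedy order. We ask whether an algorithm can compete with the best order on every instance.

For dynamic programming with dominance and linear programming bounds, where all states share one order, the answer is no unless P = NP. Already for the 0–1 Knapsack Problem with $n$ items, and for every $\varepsilon>0$, it is NP-hard to distinguish instances where some order keeps at most $n$ states per stage from instances where every order reaches $2^{2^{(\log n)^{1-\varepsilon}}}$ states. There is always a unique smallest core that proves optimality by these bounds, but enumerating it first can be exponentially worse than the best order.

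Without dominance the answer changes. For classes of any size, and given the optimal value, a randomized branching rule proves optimality with an expected $O(n^6S^{2+o(1)})$ nodes, where $S$ is the size of the smallest proof by linear programming bounds alone.

*Keywords:* Knapsack problem; Dynamic programming; Core; Branch-and-bound; Computational complexity

## 1. Introduction

An instance of the *Multiple-Choice Knapsack Problem* (MCKP) consists of a capacity $c$ and disjoint classes $N_1,\dots,N_k$ with $n$ items in all. Item $j$ has a profit $p_j$ and a weight $w_j$, both nonnegative integers. A *solution* $x$ selects an item $x_i$ from every class, and the task is to find

$$z^*=\max\{p(x): x\in N_1\times\dots\times N_k,\ w(x)\le c\},\tag{1}$$

where $p(x)$ and $w(x)$ are the profit and weight sums. We assume that a feasible solution exists. The *0–1 Knapsack Problem* (KP) is the case where every class holds one proper item and the empty choice. For KP we let $n$ count the proper items.

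A standard exact method combines lists of undominated states (Nemhauser and Ullmann, 1969) with upper bound tests (Morin and Marsten, 1976). Pisinger (1995, 1997) lets the set of enumerated classes, the *core*, grow in a greedy order until optimality is proved, and shows that no class is added earlier than this order requires. He adopts the greedy order as an assumption, motivated by the NP-hardness of (1), and notes that a smaller core might be reached in another way.

NP-hardness does not settle the matter. It indicates that some instances are expensive for every order. It leaves room for an algorithm that is fast whenever *some* order is fast, and such an algorithm would be minimal without qualification.

Our main result, Theorem 1, excludes this for dynamic programming with dominance and linear programming (LP) bounds, unless P = NP. It holds already for KP, and the gap exceeds every quasi-polynomial. Two further results locate the difficulty.

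- The choice of core is not the obstacle: there is a unique smallest core that proves optimality by LP bounds (Proposition 2). But enumerating it first can cost exponentially more than necessary (Corollary 2).
- The bounds are not the obstacle: if dominance between states is left out and $z^*$ is given, one randomized branching rule is polynomially close to the best LP-based proof on every instance of MCKP (Theorem 2).

Earlier analyses of the state lists concern worst cases or random data. Chvátal (1980) gives instances that are hard for every order, and Beier and Vöcking (2004) bound the expected list length for random KP. Pawlewicz (2026) bounds the time for MCKP in terms of the largest weight. Nikoleit et al. (2026) show that the Nemhauser–Ullmann algorithm is not output-polynomial, so intermediate lists can be far longer than the final one.

Ordering problems are known to be hard for general binary decision diagrams (Bollig and Wegener, 1996; Sieling, 2002). Finding short proofs is hard for resolution (Atserias and Müller, 2020) and for branch-and-bound on general binary programs (Gläser and Pfetsch, 2024). Those reductions have arbitrary circuits or many constraints at their disposal, while we have one constraint. On the positive side, Kolpakov and Posypkin (2018) show that branching by decreasing weight is optimal for subset-sum problems. Theorem 2 builds on that principle.

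Two ideas in our reduction are borrowed. The passage from constraint satisfaction to covering by short lists of labels is used by Alekhnovich et al. (2001) and Dinur and Safra (2004). Special solutions that hide an exponential family by dominating it appear in Bökler et al. (2017).

Section 2 defines the states and treats the smallest core. Section 3 constructs the hard instances, and Section 4 counts their states and proves Theorem 1. Section 5 presents the branching algorithm. Logarithms are to base 2.

## 2. Fundamental properties

Let $C$ be a set of classes. A *partial solution* on $C$ selects one item from each class in $C$, and its *state* is the pair $(w,p)$ of its weight and profit sums. It is *dominated* if a partial solution on $C$ has a different state $(w',p')$ with $w'\le w$ and $p'\ge p$.

Let $u_C(w,p)$ be $p$ plus the optimal value of the LP relaxation of the classes outside $C$ with capacity $c-w$. If this relaxation is infeasible, the value is $-\infty$.

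**Definition 1.** $Y(C)$ is the set of undominated states on $C$ with $u_C(w,p)\ge z^*+1$. The *width* of an order of the classes is the maximum of $|Y(C)|$ over its initial segments $C$. The smallest width of any order is denoted by $W^*$.

**Proposition 1.** *Let $C'\subseteq C$. If a partial solution has its state in $Y(C)$, then its restriction to $C'$ has its state in $Y(C')$.*

**Proof.** If the restriction were dominated, we could exchange it for the dominating one and so dominate the original. Relaxing the classes in $C\setminus C'$ cannot lower the bound. □

Consider any algorithm that adds classes to a common core, and deletes only states that are dominated or that fail a test with an upper bound no smaller than $u_C$. By Proposition 1 and induction, it holds all of $Y(C)$ when its core is $C$. This is so even if it knows $z^*$ from the start and chooses the next class during the run. Pisinger's algorithms are of this kind; their states differ from ours by a constant shift at each stage.

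Conversely, when $z^*$ is known, each set $Y(C)$ along an order is computed from its predecessor in time polynomial in the input length and the size of that predecessor. So width measures running time up to a polynomial.

Call $C$ *sufficient* if $Y(C)=\emptyset$. Equivalently, (1) has value below $z^*+1$ when the classes outside $C$ are relaxed.

**Proposition 2.** *Let $C^*$ consist of the classes whose relaxation alone, with all other classes integral, gives a value of at least $z^*+1$. Then $C$ is sufficient if and only if $C\supseteq C^*$.*

**Proof.** If $C$ omits a class of $C^*$, it is clearly not sufficient. Suppose conversely that $C$ is not sufficient. Fix a partial solution with bound at least $z^*+1$. The remaining LP has an optimal solution with at most one fractional class (Sinha and Zoltners, 1979). It has exactly one, since its value exceeds $z^*$. That class lies in $C^*\setminus C$. □

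The proof also shows how to enumerate exactly $C^*$ when $z^*$ is known: always add the fractional class of some surviving state.

## 3. A family of knapsack instances

Let $\Phi$ be a system of constraints $e=0,\dots,E-1$ on variables $v=1,\dots,A$ over a finite alphabet. Each constraint involves between 1 and $D$ variables. A *label* is a variable together with a value. Number the labels $h=1,\dots,H$, and write $v(h)$ for the variable of $h$. A *tuple* of $e$ is the set of labels that make up one satisfying assignment of $e$.

From $\Phi$ and an integer $L\ge1$ we build an instance $I(\Phi,L)$ of KP. It will have the following behaviour. A group of filler items creates $2^L$ states unless a tuple of every constraint has been enumerated. Enumerating $L$ labels of one variable also creates $2^L$ states. A satisfying assignment shows how to avoid both.

### 3.1. The items

Put $Q=H^{D+1}+1$ and

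$$y_h=Q^D+\sum_{j=1}^{D}h^jQ^{j-1},\qquad b=\sum_{h=1}^H y_h,\qquad \omega=2b+2,\qquad R=(L+1)E .$$

For a set $T$ of labels let $y(T)=\sum_{h\in T}y_h$. No carries occur in the $D$ lowest base-$Q$ digits of this sum. Hence $y(T)$ determines $|T|$ and the first $D$ power sums of $T$. By Newton's identities,

$$y(T')=y(T)\ \text{ and }\ |T|\le D\quad\Longrightarrow\quad T'=T.\tag{2}$$

Every item has a *slot* $q$, a *position* $y$ and a *loss* $\ell$, as follows.

| Item | One for each | $q$ | $y$ | $\ell$ |
|---|---|---|---|---|
| label | $h=1,\dots,H$ | $0$ | $y_h$ | $y_h\omega^{v(h)}$ |
| filler | of $3L+1$ indices | $E$ | $0$ | $\omega^{A+1}$ |
| plain base | $q=0,\dots,R-1$ | $q$ | $0$ | $0$ |
| key | $q=0,\dots,R-1$ and tuple $T$ of constraint $q \bmod E$ | $q$ | $\omega-1-y(T)$ | $0$ |
| lock | constraint $e$ | $e$ | $\omega-1$ | $0$ |
| top | (a single item) | $R-1$ | $\omega$ | $0$ |

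Items of the last four kinds are called *bases*, and $n_b$ is their number. The loss of one filler exceeds the total loss of all labels.

Every item also has a *tag* $t$. The tags of labels and fillers are the distinct powers $1,2,4,\dots$, and bases have tag 0. With sums taken over all items, let

$$V=1+\textstyle\sum t,\qquad F=V\sum\ell+\sum t,\qquad U=3F+1,$$

$$M=U\omega R+1,\qquad c=M+U\omega R,\qquad P=2c+1 .$$

The weight and profit of an item are

$$w=U(\omega q+y)+V\ell+t+\delta M,\qquad p=U(2\omega q+y)-V\ell+t+\delta P,\tag{3}$$

where $\delta=1$ for a base and $\delta=0$ otherwise. These are positive integers. For fixed $D$, the number $\omega$ is polynomial in $H$, and the instance is constructed in time polynomial in $L$ and the size of $\Phi$.

### 3.2. Dominance and bounds

We identify a partial solution with the set of items it packs, and extend $q,y,\ell,t$ to sets by addition.

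Since $2M>c$, a feasible set contains at most one base. Labels have $p<w$ and fillers have $p<2w$. So a feasible set without a base has profit at most $2c<P$. For a set with exactly one base, (3) gives

$$p-w=P-M+U\omega q-2V\ell,\tag{4}$$

$$p-2w=P-2M-Uy-3V\ell-t.\tag{5}$$

If such a set has $q\ge R$, then it contains a filler and is too heavy. By (4), the top therefore maximizes $p-w$ among feasible sets with one base. Its weight is exactly $c$, so it is optimal, and

$$p+(c-w)\le z^*\quad\text{for every feasible set with one base.}\tag{6}$$

Call a set *regular* if it has exactly one base, $q\le R-1$ and $y\le\omega-1$. Regular sets are feasible.

**Proposition 3.** *A regular set $x\subseteq C$ is dominated on $C$ if and only if some subset of $C$ with one base has the same slot and position as $x$ and a smaller loss. Regular sets with different tags have different states.*

**Proof.** At equal slot and position, a smaller loss gives a smaller weight and a larger profit, because tags differ by less than $V$.

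Conversely, let $x'$ satisfy $w'\le w$ and $p'\ge p$. It is feasible and has profit at least $P$, so it has one base. The terms $\pm V\ell+t$ in (3) differ by at most $2F<U$ between two sets. Hence

$$\omega q'+y'\le\omega q+y,\qquad 2\omega q'+y'\ge2\omega q+y .$$

Subtraction gives $q'\ge q$, while the first inequality and $y<\omega$ give $q'\le q$. Thus $q'=q$, and then $y'=y$.

What remains of the two inequalities is $V\ell'+t'\le V\ell+t$ and $V\ell'-t'\le V\ell-t$. So $\ell'\le\ell$. If $\ell'=\ell$, then $t'=t$ and the states coincide. Applying this in both directions to two regular sets with the same state shows that their tags agree. □

**Proposition 4.** *A regular set $x$ can be completed to a fractional solution of profit at least $z^*+1$, using any $L+1$ fillers outside $x$.*

**Proof.** These fillers weigh at least $U\omega R\ge c-w(x)$ together, so fractions of them fill the capacity exactly. By (5), the resulting profit $p$ satisfies

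$$p-2c\ \ge\ P-2M-U(\omega-1)-3F\ =\ P-2M-U\omega+1 .$$

Applied to the top, (5) gives $z^*-2c=P-2M-U\omega$. □

## 4. The number of states

We first show that a satisfying assignment yields a good order. This does not need the full LP bound. For a state with $w\le c$ we use only

$$u_C(w,p)\le p+(c-w)\eta,\tag{7}$$

where $\eta$ is the largest profit-to-weight ratio outside $C$, or 0 if no item is left. This is the form that Pisinger's gradient test takes once the items of the break solution are in the core.

**Proposition 5.** *If $\Phi$ is satisfiable, then $I(\Phi,L)$ has an order of width at most $\omega n_b$. For every $\Phi$, any core containing all bases and all fillers is sufficient.*

**Proof.** Once all bases are in $C$, we have $\eta<2$. A set without a base then has bound at most $2c<z^*$ and is discarded. If all fillers are in $C$ as well, then $\eta<1$, and (6) and (7) discard every remaining state. This proves the second claim.

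Let $G$ be the set of labels of a satisfying assignment. Enumerate first the bases, then $G$, then the fillers, and finally the other labels. During the first phase there are at most $n_b+1$ feasible states, and during the last there are no states. Consider a core $C$ in the second or third phase. Let $x\subseteq C$ be feasible and undominated, with one base. If that base is the top, $x$ contains nothing else. Assume it is another base.

*The set $x$ is regular.* We know that $q\le R-1$ and $y\le\omega-1+b\le2\omega-1$. Suppose $y\ge\omega$. Then $x$ contains a label, so its weight exceeds $M+U\omega(q+1)$. For $q=R-1$ this is infeasible. For smaller $q$, the plain base of slot $q+1$ is lighter than $x$. It is also more profitable, since

$$p(x)\le P+U(2\omega q+2\omega-1)+F<P+2U\omega(q+1).$$

*The set $x$ has no filler.* Suppose it has one. Then $G\subseteq C$. There are two cases.

1. The base is plain or a key. Fillers preserve the slot modulo $E$, so slot $q(x)$ has a base with the same position. Use it in place of the old base and all the fillers.
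2. The base is the lock of $e$. Then $x$ has no label, as $y\le\omega-1$. Let $T\subseteq G$ be the tuple of $e$. Replace $x$ by $T$ together with the key for $T$ in slot $q(x)$.

In both cases slot and position are unchanged and the loss decreases. This contradicts Proposition 3.

Thus $x$ consists of a base and a subset of $G$. Different subsets of $G$ have different losses, because $G$ has one label per variable and $0<y_h<\omega$. By Proposition 3, each base and each of the $\omega$ positions contribute at most one state. □

The top is met in the first phase, so this order does not need $z^*$ to be supplied in advance.

**Proposition 6.** *Let $C$ contain at least $L$ and at most $2L$ fillers. Suppose that*

(a) *some variable has at least $L$ labels in $C$, or*

(b) *some constraint has no tuple contained in $C$.*

*Then $|Y(C)|\ge2^L$.*

**Proof.** In each case we give a base $\beta$ and at least $2^L$ regular subsets of $C\cup\{\beta\}$ that contain $\beta$ and are undominated on $C\cup\{\beta\}$. They have different tags and hence different states. At least $L+1$ fillers lie outside $C$, so these states belong to $Y(C\cup\{\beta\})$ by Proposition 4. If $\beta\notin C$, removing $\beta$ keeps them distinct, and Proposition 1 places them in $Y(C)$.

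(a) Let $v$ be the variable, and let $\beta$ be the plain base of slot 0. Form $x$ from $\beta$, all labels in $C$ of the variables $1,\dots,v-1$, and an arbitrary subset of the labels in $C$ of $v$. Its position is at most $b$.

A competitor with the same slot and position has no filler. Its base is $\beta$, since every other base in slot 0 has position at least $b+1$. For a set consisting of $\beta$ and labels,

$$\ell-\omega^vy=\sum_h y_h\,(\omega^{v(h)}-\omega^v),$$

where the sum runs over its labels. The set $x$ takes every available negative term and no positive term. So its loss is smallest for its position, and Proposition 3 applies.

(b) Let $e$ be the constraint and $\beta$ its lock. Fix $L$ fillers in $C$, and form $x$ from $\beta$ and any $r$ of them, $0\le r\le L$. It has slot $e+rE\le R-1$ and position $\omega-1$.

The base of a competitor must have a slot congruent to $e$ modulo $E$. It cannot be the top, whose position is too large. It cannot be plain, because labels add at most $b<\omega-1$. If it were the key for a tuple $T$ of $e$, then the labels of the competitor would have position $y(T)$. By (2) they would be exactly $T$, but $T\not\subseteq C$. So the base is $\beta$, and the competitor has no label and exactly $r$ fillers. Its loss equals that of $x$, and Proposition 3 applies. □

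### 4.1. Minimality

We use the following form of the PCP theorem.

**Proposition 7** (Dinur et al., 2011). *For every $0<\gamma<1$ there is a constant $D$ such that the following problem is NP-hard. The input is a constraint system of size $\nu$, where each constraint involves at most $D$ variables and is given by the list of its satisfying assignments. The task is to distinguish satisfiable systems from systems in which no assignment satisfies more than a fraction $2^{-(\log\nu)^\gamma}$ of the constraints.*

**Theorem 1.** *For every $0<\varepsilon<1$ it is NP-hard to distinguish between instances of KP with $n$ items that have*

$$W^*\le n\qquad\text{and those that have}\qquad W^*\ge2^{2^{(\log n)^{1-\varepsilon}}}.$$

*This remains true when an optimal solution is given with the instance.*

**Proof.** Take $\Phi$ from Proposition 7 with $\gamma=1-\varepsilon/2$. We may assume that $\nu$ is large. Let $L$ be the largest integer with $L^D<2^{(\log\nu)^\gamma}$, and construct $I(\Phi,L)$. Add copies of the top until $n\ge\omega n_b$, where $n_b$ does not count the copies. Copies create no new feasible states and affect none of the arguments above. We have $n\le\nu^{O(1)}$, and therefore $L\ge2^{(\log n)^{1-\varepsilon}}$.

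If $\Phi$ is satisfiable, Proposition 5 gives $W^*\le n$.

In the other case, take any order, and let $C$ be an initial segment with exactly $L$ fillers. Suppose that neither (a) nor (b) of Proposition 6 holds. Give each variable, independently, a uniformly random value among its labels in $C$, or an arbitrary value if it has none. Every constraint has a tuple in $C$, so it is satisfied with probability at least $L^{-D}>2^{-(\log\nu)^\gamma}$. Some assignment then satisfies more than the permitted fraction, a contradiction. Hence $|Y(C)|\ge2^L$.

Finally, the top is an optimal solution in both cases. □

**Corollary 1.** *Unless P = NP, no algorithm for KP or MCKP finds an order of width polynomial in $n$ and $W^*$, in time polynomial in the input length and $W^*$. The same holds with "quasi-polynomial" in both places, unless every problem in NP can be solved in quasi-polynomial time.*

**Proof.** On the instances of Theorem 1, run the algorithm for the time it would be allowed if $W^*\le n$. If it returns an order, compute the sets $Y(C)$ along that order, and stop as soon as one exceeds the width promised for $W^*\le n$. The second bound of Theorem 1 outgrows every quasi-polynomial. So for large $n$ this computation reaches the end exactly in the first case. □

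In particular, unless P = NP, no dynamic programming algorithm of the kind described in Section 2 runs within a polynomial of the best order, whatever rule it uses to select the next class.

The lower bound also covers methods that build lists for disjoint sets of items and merge them two at a time, with the same two tests. Any merging scheme that reaches a set with at least $L$ fillers forms a set with between $L$ and $2L$ fillers, and Proposition 6 applies to every such set.

The next consequence needs no complexity assumption.

**Corollary 2.** *There are instances of KP with $W^*=O(n)$ on which every order that begins with the smallest sufficient core $C^*$ has width $2^{\Omega(n)}$.*

**Proof.** Let $\Phi$ have one variable, one value and one constraint, which that value satisfies. Then $\omega=8$ and $n=5L+6$, and Proposition 5 gives $W^*=O(n)$.

By Propositions 2 and 5, the label is not in $C^*$. By Proposition 4, applied to the plain base of slot 0, no core with at most $2L$ fillers is sufficient. An order that begins with $C^*$ therefore passes through a core with exactly $L$ fillers and no label. Proposition 6(b) gives $2^L$ states there. □

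## 5. A branching algorithm

The labels in Section 3 were useful only because they helped to dominate other states. We now show that a nearly best proof can be found once dominance between states is left out. We return to general MCKP. The notation of Sections 3 and 4 is not used again.

A *box* is a product $X=X_1\times\dots\times X_k$ of nonempty sets $X_i\subseteq N_i$. It is *open* if its LP bound is at least $z^*+1$, and *closed* otherwise.

**Definition 2.** A *certificate* is a family of closed boxes that covers all solutions. The smallest number of boxes in a certificate is denoted by $S$.

The leaves of any branch-and-bound tree with LP bounds form a certificate, whether the tree branches on variables, on classes or on arbitrary subsets of a class. A part discarded by an LP-based reduction test counts as a leaf.

Among items of equal weight in a class only a most profitable one matters, so we assume that the weights within a class are distinct. Draw a set of items from one class as points $(w,p)$. An *edge* of the set is a pair of consecutive items on the upper boundary of its convex hull. Its *length* is their weight difference.

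**Algorithm 1.** *Longest edge.*

*Step 1.* Start with each class as one *block*. While some block has an edge, choose a longest edge over all blocks. Let its ends have weights $\alpha$ and $\alpha+G$. Draw $s$ uniformly from $[\alpha+2G/5,\ \alpha+3G/5]$, and cut the block into the items of weight at most $s$ and the rest. Record the cuts in order.

*Step 2.* Start from the box of all solutions. Discard a closed box. Split an open box by the first recorded cut that divides one of its sets $X_i$, and treat both parts in the same way.

Each node takes one LP bound, which is found in linear time (Dyer, 1984; Zemel, 1984).

A cut preserves the other edges of its block. The new edges lie within the weight range of the cut edge and have at most $3/5$ of its length. So there are fewer than $n$ cuts, and the lengths of the cut edges do not increase. Moreover, for fixed $d$, the partitions obtained by cutting all edges of length at least $d$ are independent from class to class.

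**Theorem 2.** *Given $z^*$, Algorithm 1 proves optimality with an expected number of nodes at most*

$$n^6\,S^2\,2^{O(\sqrt{\log 2S})}.$$

### 5.1. Crossing pairs

For real $\lambda$ put

$$g_\lambda(x)=p(x)+\lambda(c-w(x))-z^*-1 .$$

A *crossing pair* consists of two solutions $x,x'$ that differ in a single class $a$ and satisfy $w(x)\le c<w(x')$ and $g_\lambda(x)=g_\lambda(x')\ge0$. Here $\lambda$ is the slope of the segment from $x_a$ to $x'_a$. The *length* of the pair is $w(x')-w(x)$.

**Proposition 8.** (a) *If a box contains solutions $x,x'$ with $w(x)\le c<w(x')$, and $g_\lambda$ is nonnegative on both for some $\lambda$, then the box is open.*

(b) *Every open box $X$ contains a crossing pair whose two differing items form an edge of $X_a$.*

**Proof.** (a) The convex combination of $x$ and $x'$ with weight $c$ has profit at least $z^*+1$.

(b) The greedy algorithm for the LP moves along edges in order of decreasing slope (Sinha and Zoltners, 1979). As the LP value exceeds $z^*$, it stops at an edge that does not fit. Take the solutions just before and just after this edge. □

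**Proposition 9.** *Fix closed boxes $K,K'$ and two items of a class $a$ with weight difference $d$. Consider the crossing pairs $(x,x')$ on these two items with $x\in K$ and $x'\in K'$. If there are any, then there is one crossing pair $(v,v')$ on the same two items such that all of them satisfy*

$$\sum_i|w(x_i)-w(v_i)|<d.\tag{8}$$

**Proof.** Let $\lambda$ be the slope between the two items. For $i\ne a$ let $v_i=v'_i$ maximize $p_j-\lambda w_j$ over $K_i\cap K'_i$. In class $a$ use the two given items.

Take one of the pairs $(x,x')$. Replace $x_i$ by $v_i$ in every class where $v_i$ is heavier. The result lies in $K$ and has $g_\lambda\ge0$, so it is feasible by Proposition 8(a). These weight increases therefore total at most $c-w(x)$.

Likewise, replace $x'_i$ by $v'_i$ in every class where $v'_i$ is lighter. The result lies in $K'$ and has $g_\lambda\ge 0$, so it is infeasible. These decreases total less than $w(x')-c$.

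Adding the two estimates gives (8). They also give $w(v)\le c<w(v')$, and $g_\lambda(v)=g_\lambda(v')\ge g_\lambda(x)\ge0$. □

Many nodes could still meet the neighbourhood (8) if many of the items $v_i$ lay close to cuts. The next result shows that this forces $S$ to be large. Two items of weights $\alpha$ and $\alpha+G$ *span* an item $j$ of their class if $j$ lies on or below the segment between them and

$$\alpha+G/20\le w_j\le\alpha+19G/20.\tag{9}$$

**Proposition 10.** *Let $(v,v')$ be a crossing pair of length $d$ in class $a$, and let $\Delta\ge d$. The number of classes $i\ne a$ in which $v_i$ is spanned by two items with weight difference in $[\Delta,2\Delta)$ is $O(\log2S)$.*

**Proof.** Take $2h$ such classes, where we may assume $h\ge1000$. Order them by the slopes of the spanning segments, and let $\mu$ separate the lower $h$ slopes from the upper $h$.

In a lower class, a *down move* replaces $v_i$ by the lighter end of its segment. In an upper class, an *up move* replaces it by the heavier end. Every move changes the weight by between $\Delta/20$ and $2\Delta$. No move decreases $g_\mu$, because $v_i$ lies on or below the segment.

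The convex combination of $v$ and $v'$ with weight $c$ has $g_\mu\ge0$. So one of the two, call it $\bar v$, has $g_\mu(\bar v)\ge0$, and $|w(\bar v)-c|\le\Delta$. All solutions obtained from $\bar v$ by moves have $g_\mu\ge0$.

Let $q=\lfloor h/50\rfloor\ge20$. For a set $B$ of $q$ down moves, apply $B$ to $\bar v$. The result is feasible, since $q\Delta/20\ge\Delta$. Applying all up moves as well would make it infeasible, since $h/20>2q+1$. Apply the up moves in a fixed order, and let $v^B$ be the last feasible solution reached. Then $w(v^B)>c-2\Delta$.

Suppose $v^B$ and $v^{B'}$ lie in the same closed box. Undoing the moves of $B\setminus B'$ in $v^B$ gives another solution in that box, which is feasible by Proposition 8(a). Hence $|B\setminus B'|\Delta/20<2\Delta$, that is, $|B\setminus B'|\le39$. So one closed box contains $v^B$ for at most $(h+1)^{78}$ sets $B$. It follows that

$$2^q\le\binom hq\le S\,(h+1)^{78},$$

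and thus $h=O(\log2S)$. □

### 5.2. The size of the tree

**Proof of Theorem 2.** It is enough to count open nodes. Fix a certificate of size $S$. Assign to each open node a crossing pair $(x,x')$ from Proposition 8(b), and boxes $K\ni x$ and $K'\ni x'$ from the certificate. There are at most $n^2S^2$ choices for $K$, $K'$ and the two differing items. Fix one choice, and let $a$, $d$ and $v$ be as in Proposition 9. They do not depend on the random cuts.

Let $\mathcal P$ be the partition of the solutions into products of blocks after all edges of length at least $d$ have been cut. A node with our fixed choice is a product of blocks at some stage of Step 1 at which its edge of length $d$ is still uncut. So $\mathcal P$ refines the partition at that stage. The node is therefore determined by the stage, for which there are at most $n$ possibilities, and by the cell of $\mathcal P$ that contains $x$.

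We bound the number $Z$ of cells that contain a solution $x$ satisfying (8) and $x_a=v_a$. For $\theta>0$ and $i\ne a$ put

$$Z_i=\sum_{J}\exp\bigl(-\theta\,\mathrm{dist}(v_i,J)/d\bigr),$$

where $J$ runs over the blocks of class $i$ in $\mathcal P$, and the distance is measured in weight. By (8),

$$Z\le e^\theta\prod_{i\ne a}Z_i .$$

To each block not containing $v_i$, assign the cut that borders it on the side of $v_i$. Different blocks get different cuts, so

$$Z_i\le1+\sum_s\exp\bigl(-\theta|s-w(v_i)|/d\bigr).\tag{10}$$

The sum is over the cuts of edges of length $G\ge d$ in class $i$.

If (9) fails for such an edge and the item $v_i$, then $|s-w(v_i)|\ge7G/20\ge d/3$. The term in (10) is then at most $e^{-\theta/3}$.

If (9) holds, then $v_i$ belongs to the block being cut, so the edge spans $v_i$. The cut has density $5/G$, and the term has conditional expectation at most $10d/(\theta G)$. The edges spanning $v_i$ are nested, and their lengths shrink by a factor of at least $5/3$. Hence at most two of them have length in $[2^rd,2^{r+1}d)$, for each integer $r\ge0$. Their expected contribution is at most $20\cdot2^{-r}/\theta$.

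By Proposition 10, for each $r$ such edges can occur in only $m=O(\log2S)$ classes, and these classes are determined by $v$. Independence between the classes now gives

$$\mathbb E\,Z\le\exp\Bigl(\theta+ne^{-\theta/3}+\sum_{r\ge0}\frac{20\cdot2^{-r}m}{\theta}\Bigr).$$

With $\theta=3\ln n+\sqrt m$, this is at most $n^3\exp(1+41\sqrt m)$. Multiplying by $n\cdot n^2S^2$ completes the proof. □

Theorem 2 concerns the proof of optimality. No such bound is possible for finding $z^*$ unless P = NP, since a subset-sum instance that can be filled exactly has $S=1$.

## 6. Conclusions

Minimality can be asked of the core, of the search tree or of the state lists, and the three questions have different answers.

- The smallest core that proves optimality by LP bounds is unique.
- Given the optimal value, the smallest proof by LP bounds can be matched up to a polynomial, in expectation, by one branching rule.
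- The best order for dynamic programming with dominance and LP bounds cannot be matched up to any polynomial unless P = NP, even for KP.

Thus the restriction to a prescribed order in the known minimality theorems cannot be removed if the work is measured in states.

Theorem 1 has limits. It concerns algorithms in which all states of a list share the same core. The optimal solution of each constructed instance is evident, and the difficulty lies in proving it optimal by such an algorithm. We do not know whether a method of another kind can solve every instance in time polynomial in the input length and $W^*$. We also leave open whether the gap can be raised to $2^{n^\delta}$ for some $\delta>0$. The same reduction would give this if the fraction in Proposition 7 could be made $\nu^{-\Omega(1)}$ with constant $D$. No computational experiments have been made.
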